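# A maximal inequality and pointwise convergence of augmented Lagrangian multipliers for friction and contact problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian method for the simplified friction problem updates the multiplier point by point, yet its convergence theory controls the multipliers only weakly. We prove that, with exactly solved subproblems and any penalty parameters with divergent sum, the multipliers converge almost everywhere. Moreover, the pointwise supremum of the error over all iterations is bounded in $L^2$ by $90\kappa$ times the initial error, where $\kappa$ is the condition number of the bilinear form in $H^1$. Neither symmetry nor a maximum principle is needed. The results extend to every scalar monotone law that admits an $L^2$ multiplier, and to Uzawa's method in its classical range of step sizes. For penalty parameters bounded away from zero, almost every strictly complementary point is classified correctly as sticking or slipping after finitely many steps. Almost everywhere convergence is also proved for bilateral Tresca friction in linear elasticity on piecewise $C^{1,1}$ boundaries, in any dimension.

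**Key words.** friction problem, augmented Lagrangians, Uzawa's method, maximal inequality, almost everywhere convergence, active set identification

**AMS subject classifications.** 74M10, 65K15, 49M29, 47J25, 42B25

## 1. Introduction

This paper concerns the behavior of the augmented Lagrangian method at individual points of a friction boundary. The model is the simplified friction problem

$$
\text{(P)}\qquad \min_{y\in Y}\ \tfrac12a(y,y)-(f,y)_{L^2(\Omega)}+g\int_{\Gamma_f}|\tau y|\,dx .
$$

Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain with boundary $\Gamma=\Gamma_0\cup\Gamma_f$, and $\Gamma_0$ is relatively open with relative boundary of measure zero. The space $Y$ consists of the $H^1$ functions that vanish on $\Gamma_0$, $\tau$ is the trace on $\Gamma_f=\Gamma\setminus\Gamma_0$, and $g>0$. The form $a$ is bounded and coercive, with constants $M$ and $\nu$. Let $\bar y$ be the solution and $\bar\lambda$ the friction force. With $\Pi$ the projection onto $[-g,g]$, one step of the method solves

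$$
a(y^l,v)+(\lambda^l,\tau v)=(f,v)_{L^2(\Omega)}\quad(v\in Y),\qquad \lambda^l=\Pi(\lambda^{l-1}+\gamma_l\tau y^l).
$$

Stadler [15, Theorem 5.5] proved, for fixed $\gamma_l=\gamma$, that $y^l\to\bar y$ in $Y$ and $\lambda^l\rightharpoonup\bar\lambda$ weakly in $L^2(\Gamma_f)$. His experiments show more. After a few outer steps, the warm-started inner active set iteration needs a single linear solve [15, Table 6.4], so the stick and slip sets appear to settle. Whether a point sticks is decided by the value of $\lambda^l$ at that point, and neither weak nor norm convergence prevents a point from switching forever. This raises the question: *do the multipliers converge pointwise, and can all their later excursions be bounded by the present error?*

We answer both parts affirmatively. If $\sum_l\gamma_l=\infty$, then for every $\lambda^0\in L^2(\Gamma_f)$ and every $k\ge0$,

$$
\Big\|\sup_{l\ge k}|\lambda^l-\bar\lambda|\Big\|_{L^2}\le 90\,\frac M\nu\,\|\lambda^k-\bar\lambda\|_{L^2},\tag{1.1}
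$$

and both sides tend to zero as $k\to\infty$. The constant does not depend on the load, the friction bound or the penalty parameters. The estimate also holds for Signorini and obstacle problems with an $L^2$ multiplier. For standard nodal discretizations it holds uniformly in the mesh size.

The classical analyses of Uzawa's method [7] and of augmented Lagrangians [10] rest on Hilbert space estimates, and these give weak convergence of the multipliers. Weak convergence is also the statement for elastic contact in [6, Theorem 5.2.4]. The method is a proximal point iteration for the dual problem [14], and such iterations can fail to converge in norm [8, 9]; see [2] for recent examples. We know of no earlier pointwise theorem or maximal inequality for these multipliers.

The model for (1.1) is Stein's maximal theorem for powers of self-adjoint Markov operators [16]. Our iteration is nonlinear and does not preserve order, so that theorem does not apply. We borrow from it the use of a square function, which we bound by a discrete version of Brezis's regularizing estimate [3]. From Acciaio, Beiglböck, Penkner, Schachermayer and Temme [1] we borrow the idea of deducing a maximal inequality from an inequality for single real sequences. The main new step is such an inequality for sequences damped by an unknown monotone law. Its right-hand side tests the error against the running extrema of the accumulated displacement error, and against its largest rise and fall. These test functions belong to $H^1$, so the state equation controls their contribution.

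Section 2 gives the assumptions and the algorithms. Section 3 collects energy estimates, and section 4 proves the pathwise inequality. Section 5 contains the convergence results for scalar problems. Section 6 treats elasticity.

## 2. The problem and the algorithms

In this section we place (P) in a framework that includes unilateral problems and discretizations.

**2.1. Assumptions.** Let $X$ be a finite measure space. We write $|S|$ for the measure of $S\subset X$, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(X)$. Let $Y$ be a real Hilbert space, $\tau\in\mathcal L(Y,L^2(X))$ and $f\in Y^*$. The bilinear form $a$, which need not be symmetric, satisfies

$$
|a(v,z)|\le M\|v\|_Y\|z\|_Y,\qquad a(v,v)\ge\nu\|v\|_Y^2,\qquad \kappa:=M/\nu\ge1 .
$$

Let $j:X\times\mathbb R\to(-\infty,\infty]$ be a normal integrand, with $j(x,\cdot)$ proper, convex and lower semicontinuous. We assume the following.

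**(A1)** The range of $\tau$ is dense in $L^2(X)$.

**(A2)** Let $\Phi:\mathbb R^N\to\mathbb R$ satisfy $\Phi(0)=0$ and $|\Phi(s)-\Phi(s')|\le\sum_k|s_k-s_k'|$. Then for all $v_1,\dots,v_N\in Y$ there is $z\in Y$ with
$$\tau z=\Phi(\tau v_1,\dots,\tau v_N),\qquad \|z\|_Y\le\sum_k\|v_k\|_Y .$$

**(A3)** There is $(\bar y,\bar\lambda)\in Y\times L^2(X)$ with

$$
a(\bar y,v)+(\bar\lambda,\tau v)=\langle f,v\rangle\quad(v\in Y),\qquad \bar\lambda\in\partial j(\cdot,\tau\bar y)\ \text{ a.e.}\tag{2.1}
$$

The pair in (A3) is unique, by coercivity and (A1). Condition (A2) is the generalized contraction property familiar from Dirichlet spaces [11]. It concerns the norm of $Y$ and places no restriction on $a$.

For (P), take $X=\Gamma_f$ and $j(x,s)=g|s|$. Lipschitz functions that vanish near $\overline\Gamma_0$ give (A1), and (A3) is the optimality system [15, section 2]. For (A2), put $z=\Phi(v_1,\dots,v_N)$. Then $|z|\le\sum_k|v_k|$ and $|\nabla z|\le\sum_k|\nabla v_k|$ a.e., and the trace commutes with Lipschitz compositions. Minkowski's inequality gives the bound on $\|z\|_{H^1}$.

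For Signorini's problem, $j(x,\cdot)$ is the indicator function of a half-line. The obstacle problem is obtained in the same way, with $X=\Omega$ and $Y=H_0^1(\Omega)$. In these two cases (A3) is a regularity assumption on the multiplier.

Finally, (A2) holds for every discrete norm $\|v\|_Y^2=\sum c_{ik}(v_i-v_k)^2+\sum c_iv_i^2$ with nonnegative weights, if $\tau$ is the restriction to a set of nodes. For linear elements on shape-regular meshes, such a norm is equivalent to the $H^1$ norm uniformly in the mesh size. If the term involving $j$ is integrated by nodal quadrature, our results therefore apply with $\kappa$ bounded independently of the mesh.

**2.2. The algorithms.**

**Algorithm (ALM).**

1. Choose $\lambda^0\in L^2(X)$ and $\gamma_l>0$ with $\sum_l\gamma_l=\infty$.
2. For $l=1,2,\dots$, find $(y^l,\lambda^l,\xi^l)\in Y\times L^2(X)\times L^2(X)$ such that

$$
a(y^l,v)+(\lambda^l,\tau v)=\langle f,v\rangle\quad(v\in Y),\tag{2.2}
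$$
$$
\xi^l=\tau y^l+\gamma_l^{-1}(\lambda^{l-1}-\lambda^l),\qquad \lambda^l\in\partial j(\cdot,\xi^l)\ \text{ a.e.}\tag{2.3}
$$

Condition (2.3) says that $\lambda^l=(I+\gamma_l\partial j^*)^{-1}(\lambda^{l-1}+\gamma_l\tau y^l)$. This resolvent is monotone and nonexpansive, and it maps $\bar\lambda+\gamma_l\tau\bar y$ to $\bar\lambda$. Hence (2.2) is a strongly monotone Lipschitz equation for $y^l$, and each step has a unique solution. For (P), the resolvent is $\Pi$.

*Uzawa's method* is the variant with constant $\gamma_l=\gamma$ in which $\lambda^{l-1}$ replaces $\lambda^l$ in (2.2).

## 3. Energy estimates

This section uses convexity and coercivity, but not (A2). For the iterates of (ALM), write $\Delta z_l=z_l-z_{l-1}$ and

$$
e_l=\lambda^l-\bar\lambda,\qquad w_l=y^l-\bar y,\qquad m_l=\xi^l-\tau\bar y,
$$
$$
t_l=\sum_{k=1}^l\gamma_k,\qquad b_l=\sum_{k=1}^l\gamma_k\|w_k\|_Y,\qquad t_0=b_0=0 .
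$$

For $l\ge1$ we have

$$
a(w_l,v)=-(e_l,\tau v)\quad(v\in Y),\qquad d_l:=\gamma_l^{-1}\Delta e_l=\tau w_l-m_l .\tag{3.1}
$$

Define $F(x,s)=j^*(x,\bar\lambda(x)+s)-j^*(x,\bar\lambda(x))-s\,\tau\bar y(x)$. This function is convex and nonnegative in $s$, it vanishes at $s=0$, and $m_l\in\partial F(e_l)$. Thus, a.e. and for $k,l\ge1$,

$$
0\le F(e_l)\le m_le_l,\qquad (m_l-m_k)(e_l-e_k)\ge0 .\tag{3.2}
$$

The first estimate is the standard one; compare [15, (5.19)].

**Lemma 3.1.** *The norms $\|e_l\|$ are nonincreasing, and*
$$
\sum_{l\ge1}\Big(\|\Delta e_l\|^2+2\nu\gamma_l\|w_l\|_Y^2+2\gamma_l(m_l,e_l)\Big)\le\|e_0\|^2 .
$$

*Proof.* Multiply the second equation in (3.1) by $2\gamma_le_l$. This gives
$$\|e_l\|^2-\|e_{l-1}\|^2+\|\Delta e_l\|^2=-2\gamma_la(w_l,w_l)-2\gamma_l(m_l,e_l),$$
and we sum over $l$. ∎

Next we bound the square function of the iteration.

**Lemma 3.2.** *Let*
$$
S_N=\sum_{l=1}^N\frac{t_l}{\gamma_l}\|\Delta e_l\|^2,\qquad H_N=\sum_{l=2}^N\frac{t_lt_{l-1}}{\gamma_l}\|\Delta w_l\|_Y^2 .
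$$
*Then $\nu H_N\le S_N\le3\kappa^2\|e_0\|^2$ for all $N$.*

*Proof.* For $l\ge2$, relations (3.1) and (3.2) give
$$(\Delta d_l,d_l)=\gamma_l^{-1}(\tau\Delta w_l-\Delta m_l,\Delta e_l)\le-\nu\gamma_l^{-1}\|\Delta w_l\|_Y^2 .$$
Consequently,
$$
\nu\frac{t_lt_{l-1}}{\gamma_l}\|\Delta w_l\|_Y^2\le\tfrac12t_{l-1}^2\|d_{l-1}\|^2+\tfrac12t_l^2\|d_l\|^2-t_lt_{l-1}\|d_l\|^2 .
$$
Summation yields $\nu H_N\le\sum_{l=1}^Nt_l\gamma_l\|d_l\|^2=S_N$.

Since $t_l=\gamma_l+t_{l-1}$, we also have
$$
S_N=\sum_{l=1}^N\|\Delta e_l\|^2-\sum_{l=2}^Nt_{l-1}(m_l,\Delta e_l)-\sum_{l=2}^Nt_{l-1}a(\Delta w_l,w_l).\tag{3.3}
$$
The subgradient inequality gives $-m_l\Delta e_l\le F(e_{l-1})-F(e_l)$. Summing by parts, we obtain a.e.
$$
-\sum_{l=2}^Nt_{l-1}m_l\Delta e_l\le\sum_{l=1}^{N-1}\gamma_lF(e_l)\le\sum_{l=1}^{N-1}\gamma_lm_le_l .
$$
By Lemma 3.1, the first two terms in (3.3) together are at most $\|e_0\|^2$. The third is at most
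$$
MH_N^{1/2}\Big(\sum_l\gamma_l\|w_l\|_Y^2\Big)^{1/2}\le\frac{\kappa}{\sqrt2}S_N^{1/2}\|e_0\|\le\frac12S_N+\frac{\kappa^2}4\|e_0\|^2 .
$$
Hence $S_N\le(2+\kappa^2/2)\|e_0\|^2$. ∎

The next lemma allows us to test the errors against the increments of any sequence in $Y$ that grows no faster than $b_l$.

**Lemma 3.3.**

(i) *We have $\sum_{l\ge2}\|\Delta w_l\|_Y<\infty$ and $M\sum_{l\ge2}\|\Delta w_l\|_Y\,b_{l-1}\le\frac52\kappa^2\|e_0\|^2$.*

(ii) *There is an infinite set $\mathcal N\subset\mathbb N$ along which $(1+b_N)\|w_N\|_Y\to0$ and $(m_N,e_N)\to0$.*

(iii) *If $A_l\in Y$ and $A_0=0$, then*
$$
\sum_{l=1}^N(e_l,\tau\Delta A_l)\le M\|w_N\|_Y\|A_N\|_Y+M\sum_{l=2}^N\|\Delta w_l\|_Y\|A_{l-1}\|_Y .
$$

*Proof.* Let $b(t)$ be the piecewise linear function with $b(t_l)=b_l$. Hardy's inequality and Lemma 3.1 give
$$
\sum_{l\ge2}\frac{\gamma_lb_{l-1}^2}{t_lt_{l-1}}\le\int_0^\infty\frac{b(t)^2}{t^2}\,dt\le4\sum_l\gamma_l\|w_l\|_Y^2\le\frac2\nu\|e_0\|^2 .
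$$
Also $\sum_{l\ge2}\gamma_l/(t_lt_{l-1})=1/t_1$. Part (i) follows from the Cauchy–Schwarz inequality and Lemma 3.2, since $\sqrt6<5/2$.

Because $t_l\to\infty$, the series $\sum\gamma_l/t_l$ diverges. By Lemma 3.1, $t_N\big(\|w_N\|_Y^2+(m_N,e_N)\big)$ therefore tends to zero along a subsequence. Since $b_N^2\le t_N\|e_0\|^2/(2\nu)$, this proves (ii).

By (3.1) and summation by parts, the sum in (iii) equals $-a(w_N,A_N)+\sum_{l=2}^Na(\Delta w_l,A_{l-1})$. ∎

## 4. A pathwise inequality

In this section all sequences are real; they will be the values of the iterates at one point. Let $\gamma_1,\dots,\gamma_N>0$, with $t_l$ as above. Suppose that $W_0=0$ and, for $1\le k,l\le N$,

$$
\Delta e_l=\Delta W_l-\gamma_lm_l,\qquad m_le_l\ge0,\qquad (m_l-m_k)(e_l-e_k)\ge0 .\tag{4.1}
$$

Thus $e$ follows the input $W$, subject to a monotone damping toward zero. Define the running extrema of $W$, and its largest rise and fall, by

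$$
P_l^\pm=\max_{0\le k\le l}\pm W_k,\qquad U_l^\pm=\max_{0\le i\le k\le l}\pm(W_k-W_i).
$$

With all sums over $1\le l\le N$, put

$$
\mathcal D=\sum\gamma_lm_le_l,\qquad \mathcal S=\sum\frac{t_l}{\gamma_l}(\Delta e_l)^2,
$$
$$
I=\sum e_l\,\Delta(P^+-P^-)_l,\qquad J=\sum e_l\,\Delta(U^+-U^-)_l .
$$

**Theorem 4.1.** *Under (4.1),*
$$
\max_{0\le l\le N}e_l^2\le4J+484\,(2e_0^2+\mathcal D+\mathcal S+2I).
$$

The signs of $I$ and $J$ matter here. Their integrals over $X$ can be estimated, but we have no direct bound for the integrals of their absolute values.

*Proof.* Write $e_l^\pm=\max(\pm e_l,0)$, $Z_\pm=\max_le_l^\pm$ and $Z=\max(Z_+,Z_-)$. Replacing $(e,m,W)$ by $(-e,-m,-W)$ interchanges the two signs and preserves $\mathcal D$, $\mathcal S$, $I$ and $J$. We refer to this as symmetry.

For a nondecreasing sequence $V$ with $V_0=0$, let $\ell(V,r)$ be the first index with $V_l>r$. For any sequence $z$,
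$$
\sum z_l\Delta V_l=\int_0^{V_N}z_{\ell(V,r)}\,dr .\tag{4.2}
$$
Since $m_i\ge0$ whenever $e_i>0$, we have
$$
e_k\ge e_l+W_k-W_l\quad\text{if } e_i>0\text{ for all }k<i\le l .\tag{4.3}
$$
Downward induction in (4.3) shows that
$$
e_i\ge e_l+W_i-W_l\quad\text{if } e_l>0\text{ and }W_k\ge W_l\text{ for all }i\le k\le l .\tag{4.4}
$$
For $l\ge1$, let $k(l)$ be the largest index in $\{1,\dots,l-1\}$ with $e_k\le0$, and let $k(l)=0$ if there is none. In either case $e_{k(l)}\le|e_0|$.

*Step 1. The negative part of $I$.* Put $Q=\sum(e_l^+\Delta P_l^++e_l^-\Delta P_l^-)$. If $l=\ell(P^-,r)$, then $W_l<-r$ and $W_l$ is a new minimum. So (4.4) with $i=0$ gives $e_l^+\le(e_0-r)^+$. By (4.2) and symmetry, $Q\le I+e_0^2/2$. Define $E\ge0$ by
$$
E^2=e_0^2+\mathcal D+\mathcal S+2Q\le2e_0^2+\mathcal D+\mathcal S+2I .\tag{4.5}
$$
It suffices to prove $Z^2\le4J+484E^2$. If $E=0$, then $e\equiv0$, so we assume $E>0$.

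*Step 2. The negative part of $J$.* Let $l=\ell(U^-,r)$ and suppose that $\eta:=e_l>0$. Then
$$
P_l^+-W_l>r\ge P_k^+-W_k\qquad(k<l).\tag{4.6}
$$
Choose $i\le l$ with $W_i=P_l^+$. By (4.6), $W_k\ge W_l$ for $i\le k\le l$. Hence (4.4) gives $e_i\ge\eta+r$, and so $r<Z$.

We claim that also $\eta\le E$. This is clear if $\eta\le|e_0|$. Otherwise let $k=k(l)$. By (4.6) and (4.3),
$$P_l^+-P_k^+>W_l-W_k\ge\eta-|e_0| .$$
For $0<s<\eta-|e_0|$, the index $q=\ell(P^+,P_l^+-s)$ therefore satisfies $k<q\le l$ and $W_q>W_l-s$. By (4.3), $e_q\ge\eta-s$. Now (4.2) gives
$$Q\ge\int_0^{\eta-|e_0|}(\eta-s)\,ds=\tfrac12(\eta^2-e_0^2),$$
which proves the claim.

It follows from (4.2) that $\sum e_l^+\Delta U_l^-\le EZ$. By symmetry, $\sum e_l^-\Delta U_l^+\le EZ$. Thus
$$
R:=\sum(e_l^+\Delta U_l^++e_l^-\Delta U_l^-)\le J+2EZ .\tag{4.7}
$$

*Step 3. The damping is weak below any level that is later exceeded.* We show that
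$$
h\ge2E\ \text{ and }\ e_p>h+E\quad\Longrightarrow\quad\sum_{1\le i\le p,\ e_i\le h}\gamma_im_i^+\le E .\tag{4.8}
$$
Note that $p\ge1$. For $k\le p$ with $t_k\ge t_p/2$, the Cauchy–Schwarz inequality gives
$$
|e_p-e_k|^2\le\sum_{k<i\le p}\frac{t_i}{\gamma_i}(\Delta e_i)^2\cdot\frac{t_p-t_k}{t_k}\le\mathcal S\le E^2 .\tag{4.9}
$$
So $e_k>h$ for these $k$. Their weights $\gamma_k$ add up to at least $t_p/2$.

Let $\mu$ be the largest of $0$ and the numbers $m_i$ with $e_i\le h$. By monotonicity, $m_k\ge\mu$ for the indices $k$ just considered. Hence $\mathcal D\ge\mu ht_p/2$. The sum in (4.8) is at most $\mu t_p\le2E^2/h\le E$, as asserted.

*Step 4. Large excursions have only one sign.* We claim that $\min(Z_+,Z_-)\le6E$. Otherwise choose $h$ with $5E<h<\min(Z_+,Z_-)-E$. Let $L\ge1$ be the first index with $|e_L|>h$. By symmetry we may assume $e_L>h$.

By (4.8) and its symmetric counterpart, $|\sum_{i\le l}\gamma_im_i|\le E$ for $l<L$. Therefore $|e_l-W_l|\le2E$ for $l<L$. As $m_L\ge0$, we also have $W_L\ge e_L-2E>h-2E$.

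For $0<r<h-2E$, the index $q=\ell(P^+,r)$ thus satisfies $q\le L$ and $e_q\ge r-2E$. By (4.2), $Q\ge(h-4E)^2/2>E^2/2$. This contradicts the definition of $E$.

*Step 5. Conclusion.* By symmetry, assume $Z=Z_+$ and $Z_-\le6E$. Suppose first that $Z>9E$, and choose $h$ with $8E<h<Z-E$. Let $L$ be the first index with $e_L>h$. By (4.3), $U_L^+\ge W_L-W_{k(L)}>h-E$.

For $0<r<h-E$, the index $q=\ell(U^+,r)$ is therefore at most $L$. If $q=L$, then $e_q>r$. If $q<L$, choose $i<q$ with $W_q-W_i>r$. Then (4.1) and (4.8) give $e_q\ge e_i+r-E\ge r-7E$. Hence $R\ge(h-8E)^2/2$. Letting $h\uparrow Z-E$, we obtain $(Z-9E)^2\le2R$.

In particular $Z^2-18EZ\le2R$, and this inequality is trivial if $Z\le9E$. By (4.7),
$$Z^2\le2J+22EZ\le2J+\tfrac12Z^2+242E^2 .$$
Together with (4.5), this proves the theorem. ∎

## 5. Convergence analysis

Throughout sections 5.1–5.4 we assume (A1)–(A3). We put $W_l=\sum_{k=1}^l\gamma_k\tau w_k$. By (3.1) and (3.2), the relations (4.1) hold at almost every point of $X$.

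**5.1. The maximal inequality.**

**Theorem 5.1.** *The multipliers of (ALM) satisfy, for every $k\ge0$,*
$$
\Big\|\sup_{l\ge k}|\lambda^l-\bar\lambda|\Big\|\le90\,\kappa\,\|\lambda^k-\bar\lambda\| .
$$

*Proof.* Restarting the algorithm at $\lambda^k$ reduces the claim to $k=0$. Each of $P_l^\pm$ and $U_l^\pm$ is a maximum of signed partial sums of $\gamma_1\tau w_1,\dots,\gamma_l\tau w_l$, so (A2) applies to it. Hence $P_l^+-P_l^-=\tau A_l$ for some $A_l\in Y$ with $\|A_l\|_Y\le2b_l$. The same holds for $U_l^+-U_l^-$.

Let $I_N$ and $J_N$ be the sums of section 4, regarded as functions on $X$. By Lemma 3.3, as $N\to\infty$ in $\mathcal N$,
$$
\int_XI_N\,dx\le5\kappa^2\|e_0\|^2+o(1),\qquad\int_XJ_N\,dx\le5\kappa^2\|e_0\|^2+o(1).
$$
Lemmas 3.1 and 3.2 give $\int_X\mathcal D\,dx\le\frac12\|e_0\|^2$ and $\int_X\mathcal S\,dx\le3\kappa^2\|e_0\|^2$. We integrate the inequality of Theorem 4.1 and use monotone convergence:
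$$
\int_X\sup_le_l^2\,dx\le\big(20+484\,(2+\tfrac12+3+10)\big)\kappa^2\|e_0\|^2\le90^2\kappa^2\|e_0\|^2 .\qquad∎
$$

**5.2. Almost everywhere convergence.** For a linear iteration, one would now verify convergence on a dense set of initial values by spectral theory. Here we identify the limit with a truncated test function.

**Theorem 5.2.** *The multipliers of (ALM) satisfy $\|\sup_{l\ge k}|\lambda^l-\bar\lambda|\,\|\to0$ as $k\to\infty$. In particular, $\lambda^l\to\bar\lambda$ almost everywhere and in $L^2(X)$.*

*Proof.* By Theorem 5.1 it suffices to prove $\|e_l\|\to0$. These norms are nonincreasing, and $\sup_l|e_l|\in L^2(X)$. By dominated convergence, it is enough to find a subsequence that converges to zero in measure.

Let $N\to\infty$ in $\mathcal N$. After passing to a further subsequence, $m_Ne_N\to0$ a.e. Also $e_N\rightharpoonup0$ in $L^2(X)$, by (3.1), (A1) and $w_N\to0$. Split $X$ using the sets
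$$
X_\pm=\{x:\ F(x,\pm s)>0\text{ for all }s>0\},\qquad X_0=X\setminus(X_+\cup X_-).
$$

On $X_+$, the bound $F(e_N)\le m_Ne_N$ forces $e_N^+\to0$ a.e., and hence in $L^1(X_+)$. Weak convergence gives $\int_{X_+}e_N\,dx\to0$. Therefore $e_N\to0$ in $L^1(X_+)$. The same argument applies on $X_-$.

For $x\in X_0$ there is $\delta(x)>0$ with $F(x,\pm\delta(x))=0$. The subgradient inequality then gives $\delta|m_l|\le m_le_l$. By Lemma 3.1, $\sum_l\gamma_l|m_l|<\infty$ a.e. on $X_0$. Hence
$$e_N-W_N=e_0-\sum_{l\le N}\gamma_lm_l$$
converges a.e. on $X_0$ to a finite measurable function $\rho$.

Let $T(s)=\max(-1,\min(1,s))$ and fix $v\in Y$. By (A2), $T(\tau v+W_N)=\tau z_N$ with $\|z_N\|_Y\le\|v\|_Y+b_N$. Lemma 3.3(ii) yields
$$(e_N,\tau z_N)=-a(w_N,z_N)\to0 .$$
The contribution of $X_+\cup X_-$ to this integral tends to zero, because $|\tau z_N|\le1$. Consequently,
$$
\limsup_N\int_{X_0}e_NT(e_N)\,dx=\limsup_N\int_{X_0}e_N\big(T(e_N)-T(\tau v+W_N)\big)\,dx\le\|e_0\|\,\big\|\min(2,|\rho-\tau v|)\big\|_{L^2(X_0)} .
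$$
By (A1), the last norm can be made arbitrarily small through the choice of $v$. Thus $e_N\to0$ in measure on $X_0$ as well. ∎

**5.3. Identification of the stick and slip sets.** Let $j(x,s)=g|s|$. The active sets at the solution of the $l$th subproblem are $\{\xi^l>0\}$ and $\{\xi^l<0\}$; compare [15, section 4.1]. We call $x$ *misclassified at step $l$* if $\operatorname{sign}\xi^l(x)\ne\operatorname{sign}\tau\bar y(x)$. The margin of strict complementarity is
$$\omega=|\tau\bar y|+g-|\bar\lambda| .$$

**Corollary 5.3.** *Suppose that $\gamma_l\ge\gamma_*>0$. For $\delta>0$, let $B_{k,\delta}$ be the set of points with $\omega\ge\delta$ that are misclassified at some step $l>k$. Then*
$$
|B_{k,\delta}|\le\Big(8100\kappa^2+\frac{\|\tau\|^2}{\nu\gamma_*}+\frac2{\gamma_*^2}\Big)\frac{\|\lambda^k-\bar\lambda\|^2}{\delta^2}.
$$
*Almost every point with $\omega>0$ is misclassified only finitely often.*

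*Proof.* Consider a point with $\omega\ge\delta$ that is misclassified at step $l$. If $\tau\bar y=0$ there, then $|\bar\lambda|\le g-\delta$ and $|\lambda^l|=g$, so $|e_l|\ge\delta$. Otherwise $|\tau\bar y|\ge\delta$, so $|m_l|\ge\delta$. By (3.1) and Lemma 3.1, restarted at $k$,
$$
\sum_{l>k}\|m_l\|^2\le2\sum_{l>k}\big(\|\tau w_l\|^2+\gamma_*^{-2}\|\Delta e_l\|^2\big)\le\Big(\frac{\|\tau\|^2}{\nu\gamma_*}+\frac2{\gamma_*^2}\Big)\|e_k\|^2 .
$$
Chebyshev's inequality and Theorem 5.1 give the estimate. The last assertion follows from Theorem 5.2. ∎

On a fixed mesh, norm convergence already implies identification at strictly complementary nodes, but with a mesh-dependent threshold. For the inner active set iteration, identification is indeed observed to occur later on finer meshes [13]. The constant in Corollary 5.3 is uniform over the discretizations of (P) described in section 2.1.

**5.4. Uzawa's method.** Let $c_\tau>0$ satisfy $\|\tau v\|^2\le c_\tau a(v,v)$ on $Y$.

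**Theorem 5.4.** *Let $0<\gamma<2/c_\tau$ and $\theta=(\gamma c_\tau/2)^{1/2}$. Then Theorems 5.1 and 5.2 hold for Uzawa's method, with $\kappa$ replaced by $\kappa_\theta=\kappa/(1-\theta)$.*

*Proof.* The second equation in (3.1) and the relations (3.2) are unchanged, so Theorem 4.1 still applies. The first equation in (3.1) becomes $a(w_{l+1},v)=-(e_l,\tau v)$. We list the resulting changes in section 3.

In Lemma 3.1 there is the additional term
$$2\gamma(\tau w_l,\Delta e_l)\le\theta\|\Delta e_l\|^2+2\theta\gamma\,a(w_l,w_l).$$
The lemma therefore holds with its first two summands multiplied by $1-\theta$.

For $l\ge2$ we now have $(\Delta d_l,d_l)\le-\gamma^{-1}a(\Delta w_l,\Delta w_l)+(\tau\Delta w_l,\Delta d_l)$. Young's inequality gives
$$2(1-\theta)\nu\gamma^{-1}\|\Delta w_l\|_Y^2\le\|d_{l-1}\|^2-\|d_l\|^2 .$$
Multiplying by $t_lt_{l-1}$ and summing over $2\le l\le N+1$ yields $(1-\theta)\nu H_{N+1}\le S_N$.

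In (3.3), $\Delta w_{l+1}$ replaces $\Delta w_l$. The estimate following (3.3) now uses $H_{N+1}$, and it gives
$$S_N\le\Big(\frac2{1-\theta}+\frac{\kappa_\theta^2}2\Big)\|e_0\|^2\le3\kappa_\theta^2\|e_0\|^2 .$$

Thus Lemma 3.3(i) holds with $\kappa_\theta$. Parts (ii) and (iii) hold with $w_{N+1}$ and $\Delta w_{l+1}$ in place of $w_N$ and $\Delta w_l$. Since $b_l$ is nondecreasing, the proofs of Theorems 5.1 and 5.2 go through. ∎

**5.5. The role of (A2).** The dual Hessian $C$ of (P) is compact, self-adjoint and positive definite [15, Lemma 4.2]. These properties alone do not imply pointwise convergence, even for a linear law. The following construction is the classical one for powers of operators [4].

By Menshov's theorem [12], there are an orthonormal system $(h_i)$ in $L^2(0,1)$ and $(c_i)\in\ell^2$ such that $\sum c_ih_i$ diverges a.e. Fix $\gamma>0$. Choose $\alpha_i\downarrow0$ and $l_i\uparrow\infty$ alternately so that
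$$(1+\gamma\alpha_i)^{-l_i}\le2^{-i},\qquad(1+\gamma\alpha_{i+1})^{-l_i}\ge1-2^{-i}.$$
Let $C$ be compact, self-adjoint and positive definite, with $Ch_i=\alpha_ih_i$. Let $Y$ be the range of $C^{1/2}$, with inner product $a(v,z)=(C^{-1/2}v,C^{-1/2}z)$. Take for $\tau$ the inclusion, for $j$ the indicator function of $\{0\}$, and $f=0$.

Then (A1) and (A3) hold, $\kappa=1$, and $\lambda^l=(I+\gamma C)^{-l}\lambda^0$. If $\lambda^0$ is the $L^2$ sum of $\sum c_ih_i$, then
$$\Big\|\lambda^{l_i}-\sum_{k>i}c_kh_k\Big\|\le2^{-i}\|\lambda^0\| .$$
So $\lambda^l$ converges in norm but diverges almost everywhere.

## 6. Tresca friction in elasticity

We finally consider the bilateral contact problem described in [15, section 2], in any dimension $n\ge2$. Now $Y$ is the space of fields in $H^1(\Omega)^n$ that vanish on $\Gamma_0$ and have zero normal component on $\Gamma_f$. The form $a$ is bounded and coercive on $Y$, as it is for linear elasticity when $|\Gamma_0|>0$. The multipliers, including $\lambda^0$, are tangential $L^2$ fields on $\Gamma_f$. We take $j(s)=g|s|$ with the Euclidean norm and constant $g>0$, and $\Pi$ denotes the projection onto the ball of radius $g$.

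We assume that almost every point of $\Gamma_f$ has a neighborhood in $\Gamma$ that is of class $C^{1,1}$ and does not meet $\Gamma_0$. Then there are countably many Lipschitz fields $\varphi_i\in Y$, with $|\varphi_i|\le1$, whose traces span the tangent space almost everywhere. Multiplying them by Lipschitz functions shows that $\tau Y$ is dense in the tangential $L^2$ fields. A solution of (2.1) exists as in the scalar case [5]. Section 3 remains valid, with Euclidean inner products in place of products.

**Theorem 6.1.** *Under these assumptions, the multipliers of (ALM) converge to $\bar\lambda$ almost everywhere on $\Gamma_f$, and in $L^p(\Gamma_f)^n$ for every $p<\infty$.*

*Proof.* Since $|e_l|\le2g$ for $l\ge1$, it suffices to prove convergence almost everywhere.

*Step 1. The slip set.* Where $\tau\bar y\ne0$, we have $\bar\lambda=g\,\tau\bar y/|\tau\bar y|$. Using $\xi^l\cdot e_l\ge0$ and $|\lambda^l|\le g$, we get
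$$m_l\cdot e_l\ge-\tau\bar y\cdot e_l\ge\frac{|\tau\bar y|}{2g}|e_l|^2 .$$
By Lemmas 3.1 and 3.2, both $\sum\gamma_l|e_l|^2$ and $\sum(t_l/\gamma_l)|\Delta e_l|^2$ are finite at almost every such point.

Consider the indices $k\le q$ with $t_k\ge t_q/2$. Their weights $\gamma_k$ add up to at least $t_q/2$, so the smallest of the corresponding $|e_k|$ tends to zero as $q\to\infty$. By the first inequality in (4.9), the largest of the corresponding $|e_q-e_k|$ also tends to zero. Hence $e_q\to0$ a.e. on the slip set.

*Step 2. The stick set.* Let $S=\{\tau\bar y=0\}$. Fix $\varphi=\pm\varphi_i$ and $\varepsilon,\delta>0$. By density, choose $\Lambda_0,\bar\Lambda\in Y$ and $S'\subset S$ with $|S\setminus S'|\le\delta$ such that
$$|\tau\Lambda_0-\lambda^0|\le\varepsilon,\qquad|\tau\bar\Lambda-\bar\lambda|\le\varepsilon\qquad\text{on }S' .$$
Define $\Lambda_l=\Pi(\Lambda_{l-1}+\gamma_lw_l)$ in $\Omega$, and $z_l=\Lambda_l-\bar\Lambda$. Since $\Pi(s)$ is a scalar multiple of $s$, we have $\Lambda_l\in Y$. On $S$, the sequences $\tau\Lambda_l$ and $\lambda^l$ obey the same nonexpansive recursion. Therefore
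$$|\tau z_l-e_l|\le2\varepsilon\quad\text{on }S'.\tag{6.1}$$

Fix $k\ge1$ and let $\psi(s)=\min(1,(s/\varepsilon-3)^+)$. Put $\chi_l=0$ for $l<k$, and
$$
\chi_l=\psi\Big(\max_{k\le q\le l}\varphi\cdot z_q\Big)\quad(l\ge k),\qquad A_l=\chi_l\varphi\in Y .
$$
For all $q\le l$ we have the pointwise bound $|\nabla\Lambda_q|\le|\nabla\Lambda_0|+\sum_{s\le l}\gamma_s|\nabla w_s|$, and the analogous bound for $|\Lambda_q|$. Hence $\|A_l\|_Y\le c(1+b_l)$, with $c$ independent of $k$ and $l$. By Lemma 3.3,
$$
\limsup_{N\in\mathcal N}\int_{\Gamma_f}\sum_{l=k}^N\Delta\chi_l\;\varphi\cdot e_l\,dx\le r_k:=Mc\sum_{l>k}\|\Delta w_l\|_Y(1+b_{l-1}),
$$
and $r_k\to0$ as $k\to\infty$.

The increments $\Delta\chi_l$ are nonnegative and add up to at most $1$. At a point of $S'$ where $\Delta\chi_l>0$, we have $\varphi\cdot\tau z_l>3\varepsilon$, and so $\varphi\cdot e_l\ge\varepsilon$ by (6.1). The integrand is therefore at least $\varepsilon\chi_N$ on $S'$. Elsewhere it is at least $-\sup_{l\ge k}|e_l|$.

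By (6.1) again, $\chi_N=1$ for large $N$ at every point of $S'$ where $\sup_{l\ge k}\varphi\cdot e_l>6\varepsilon$. It follows that
$$
\varepsilon\,\Big|\Big\{x\in S':\ \sup_{l\ge k}\varphi\cdot e_l>6\varepsilon\Big\}\Big|\le r_k+2g\delta+\int_{\Gamma_f\setminus S}\sup_{l\ge k}|e_l|\,dx .
$$
By Step 1, the last integral tends to zero as $k\to\infty$. Thus
$$\big|\{x\in S:\ \limsup_l\varphi\cdot e_l>6\varepsilon\}\big|\le\delta+2g\delta/\varepsilon .$$
Let $\delta\to0$ and then $\varepsilon\to0$. This gives $\varphi_i\cdot e_l\to0$ a.e. on $S$ for every $i$, and hence $e_l\to0$ a.e. on $S$. ∎

The proof of Theorem 4.1 uses the order of the real line. We have not proved the maximal inequality (1.1) for the vector-valued problem.
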